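# ON FREE LUNCHES BEYOND EXPECTED COST

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wolpert showed that no learning algorithm has lower expected off-training-set error than another for every target function. He left aside other ways of judging the distribution of that error. This paper determines, for binary outputs, which continuous, strictly monotone criteria his theorem extends to. They are exactly the increasing transforms of an expected cost. Under any other such criterion, one deterministic algorithm is strictly better than another for *every* target. This happens under uniform sampling, at any fixed noise level below 1/2, with ⌈an⌉ examples from n inputs, for any fixed a ≥ 1 and all large n. The bound a ≥ 1 cannot be lowered if all noise levels are to be covered. Without noise and for a ≥ 4, the better algorithm can also be nearly perfect, and the worse one nearly always wrong, on any prescribed family of $2^{o(n)}$ targets.

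**Keywords:** no free lunch, off-training-set error, expected utility, stochastic dominance, risk aversion, inductive bias.

## 1. Introduction

Wolpert's "On overfitting avoidance as bias" (1992b) gives a formal account of the experiments of Schaffer (1993). Its theorem 3 says that the distribution of off-training-set error, averaged uniformly over targets, is the same for all learning algorithms. Its theorem 4(i) deduces that an algorithm with lower expected error than a rival on one target has higher expected error on another. These are among the results now called the no-free-lunch theorems (Wolpert, 1992a, 1996a; Schaffer, 1994). The second is notable because its statement involves no prior. The paper ends by observing that an error distribution can be judged by something other than its expectation, and it leaves such alternatives unexamined.

Later work has found distinctions between algorithms by changing the loss function (Wolpert, 1996b), the prior (Lattimore and Hutter, 2011), or the problem (Wolpert and Macready, 2005). It has also been noted that the largest wins of two algorithms over each other need not be equal (Wolpert, 1996b). See (Wolpert, 2020) and (Sterkenburg and Grünwald, 2021) for reviews. None of these results makes one algorithm better than another on every target under zero-one off-training-set error.

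Here the error function, the likelihood and the full set of targets are all kept. Only the criterion applied to the error distribution varies. We show that, among continuous and strictly monotone criteria, theorem 4(i) *characterizes* expected cost.

The reason is as follows. Theorem 3 fixes the sum of the targets' error distributions. For any criterion other than an expected cost, there are two distributions which can both be improved while their sum stays fixed. The difficulty is to make a learning algorithm carry out that exchange. The algorithm never sees the values on which it is tested, so each of its decisions affects many targets, and every one of those targets must end up better off.

Section 2 sets up the problem and gives a small example. Section 3 shows how an algorithm can move probability between targets. Section 4 proves the characterization, shows how large the advantage can be, and shows that the sample size used is sharp. Section 5 treats mean plus variance with small training sets.

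## 2. Error distributions and criteria

The input space X has n elements, and the outputs are ±1. A training set L is an ordered list of m examples. Its inputs $L_X$ are drawn independently from a distribution π of full support. Its outputs are the values of the target f, each flipped independently with probability z < 1/2. A learning algorithm is a distribution P(h | L) over hypotheses. It is *deterministic* if each L determines h.

Let U be the set of inputs missing from L, and let u = |U|. The error E is the π-weighted fraction of U on which h differs from f. We condition throughout on U being nonempty.[1] For an algorithm A, write $A_f$ for the distribution P(E | f, m). "Random guessing" means labelling U with independent fair coins.

If f is uniform, then its values on U are independent fair coins given L and h. This is Wolpert's theorem 3, which we use in the form

$$\sum_f A_f=\sum_f B_f\qquad\text{for all algorithms } A,B. \tag{1}$$

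For signed measures α and β on [0,1] of equal total mass, write α ≼ β if α[0,e] ≥ β[0,e] for all e < 1. For distributions, this says that α has stochastically smaller error. Let $\delta_e$ be the point mass at e, and put

$$\Delta=\delta_1-\delta_0,\qquad \|\sigma\|=\sup_{e<1}|\sigma[0,e]|.$$

Adding a positive multiple of Δ makes a distribution worse. If σ has total mass 0, then ‖σ‖ ≤ ε is equivalent to −εΔ ≼ σ ≼ εΔ.

A *criterion* is a real function T of distributions on [0,1] with two properties. It is continuous under weak convergence, and T(α) < T(β) whenever α ≼ β and α ≠ β. It is an *expected cost* if

$$T(\alpha)=\varphi\Big(\int c\,d\alpha\Big)$$

for some continuous, strictly increasing φ and c. A *free lunch* for T is a pair of algorithms with $T(A_f)<T(B_f)$ for all $2^n$ targets f.[2]

The median is neither continuous nor strictly monotone, but it shows quickly why (1) leaves room for a free lunch. Take X to be the integers mod 3, π uniform, m = 2 and z = 0. Call a function even or odd according as the product of its three values is +1 or −1. Define A as follows.

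- If the two inputs differ, A completes the data to an even function, unless the missing input is 0, in which case it completes them to an odd function.
- If both examples are (x, y), A guesses h(x+1) = y and h(x+2) = +1.

There are nine equally likely input pairs. For an even target, four of the distinct pairs and at least one repeated pair give error 0, so the median is 0. For an odd target the error is 0 twice, 1/2 three times and 1 four times, so the median is 1/2.

Let B run A on the negated labels. Its error on f is one minus the error of A on −f. So its median is 1/2 for even targets and 1 for odd ones. *The median error of A is lower than that of B by 1/2 on all eight targets.* No scenario gives a larger uniform gap between lower medians, since comparison with random guessing in (1) always yields an f with $B_f[0,1/2]\ge 1/2$.

## 3. Moving probability between targets

We first find an exchange worth making. Call four distributions a *reversal* for T if

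$$\alpha+\beta=\alpha'+\beta',\qquad T(\alpha')<T(\alpha),\qquad T(\beta')<T(\beta).$$

This is a relative of the paradox of Simpson (1951). It is familiar in decision theory that departures from expected utility can be exploited (e.g., Green, 1987). The next lemma is of that kind, and its last step is the calibration argument of von Neumann and Morgenstern (1947).

**Lemma 1** *Every criterion which is not an expected cost has a reversal.*

Proof: Suppose T has no reversal. We claim that T(α) = T(α′) implies

$$T(\theta\alpha+(1-\theta)\gamma)=T(\theta\alpha'+(1-\theta)\gamma)$$

for every distribution γ and every θ in (0,1). If not, we may assume the left side is smaller. Then α ≠ α′, so α′ ≠ δ₀, because δ₀ is the unique minimizer of T. Mix a little of δ₀ into α′, and move θ to a nearby fraction i/j. The left side is still smaller, and now T(α′) < T(α).

Divide the segment from α to α′ into j equal steps. Divide the segment from θα′ + (1−θ)γ to θα + (1−θ)γ into i equal steps. Each segment contains a step which strictly lowers T. These two steps are (α′−α)/j and its negative, so they form a reversal. This proves the claim.

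Now put φ(s) = T((1−s)δ₀ + sδ₁) and $c(e)=\varphi^{-1}(T(\delta_e))$. Both functions are continuous and strictly increasing. By the claim, we can replace the atoms $\delta_e$ of a finitely supported α by (1−c(e))δ₀ + c(e)δ₁, one at a time, without changing T. Hence T(α) = φ(∫c dα). Continuity extends this to all α. QED.

Next we need exchanges which an algorithm can make exactly. For S ⊆ X let $\chi_S(f)=\prod_{x\in S}f(x)$. Every real function of the target has a unique expansion $g=\sum_S\hat g(S)\chi_S$.

**Lemma 2** *Let π be uniform, 1 ≤ k < n and m ≥ n−k. Let σ be a signed measure of total mass 0 on {0, 1/k, …, 1}. Suppose that |g| ≤ 1, and that ĝ(S) = 0 unless k ≤ |S| ≤ n−k+1. There is a constant C, depending only on k and σ, with the following property. For*

$$|\theta|\le (1-2z)^n/(Cn^k),$$

*there is a rule for guessing when u = k under which, for every f, the distribution of E given u = k equals that of random guessing plus θg(f)σ.*

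Proof: Give each $w\in\{\pm1\}^k$ the signed weight $2^{-k}\chi_J(w)$, where |J| = j. Let $\kappa_j$ be the image of these weights under the map taking w to its fraction of −1's. It depends only on j, and κ₀ is the error distribution of random guessing. We have

$$\sum_i\kappa_j(\{i/k\})\,s^i=2^{-k}(1-s)^j(1+s)^{k-j}.$$

These polynomials are linearly independent. So κ₁, …, $\kappa_k$ are a basis for the measures of mass 0 on the grid. Write $\sigma=\sum_{j=1}^k b_j\kappa_j$.

Given u = k, the set U is uniform. It meets a fixed set of size ℓ in j points with probability

$$p(j,\ell)=\binom{\ell}{j}\binom{n-\ell}{k-j}\Big/\binom nk .$$

This is positive for all 1 ≤ j ≤ k when k ≤ ℓ ≤ n−k+1.

For x outside U, let y(x) be the first label observed at x. Choose the restriction of h to U with probability $2^{-k}(1+\theta\psi)$, where

$$\psi=\sum_{S:\,S\cap U\ne\emptyset}\hat g(S)\,\frac{b_{|S\cap U|}}{p(|S\cap U|,|S|)}\,\frac{\chi_{S\setminus U}(y)}{(1-2z)^{|S\setminus U|}}\,\chi_{S\cap U}(h).$$

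These numbers sum to 1 over h. We check below that they are nonnegative.

Averaging over the noise turns the factor containing y into $\chi_{S\setminus U}(f)$. With w = hf on U, the last factor is $\chi_{S\cap U}(f)\chi_{S\cap U}(w)$. So for fixed U, the term indexed by S contributes $\theta\hat g(S)\chi_S(f)\,b_j\kappa_j/p(j,|S|)$ to the distribution of E, where j = |S ∩ U|. Averaging over U cancels the denominators and gives $\theta\hat g(S)\chi_S(f)\sigma$. Summing over S gives θg(f)σ, as required.

It remains to bound ψ. For j ≥ 1 the beta integral gives

$$\binom{\ell}{j}^{-1}=\int_0^1 s^{\ell-j}\,j(1-s)^{j-1}ds.$$

Thus $\binom{\ell}{j}^{-1}$ is the (ℓ−j)th moment of a variable in [0,1] whose distribution depends only on j. For j = 0 the constant 1 serves. Apply this to both binomial coefficients in the numerator of p. The terms of ψ with S ∩ U = J then sum to $\binom nk b_{|J|}\chi_J(h)$ times an average, over certain ξ and ζ in [0,1], of

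$$\sum_{Q\subseteq X\setminus U}\hat g(J\cup Q)\,\tilde\xi^{\,|Q|}\,\zeta^{\,n-k-|Q|}\,\chi_Q(y),\qquad \tilde\xi=\frac{\xi}{1-2z}. \tag{2}$$

The function $\sum_Q\hat g(J\cup Q)\chi_Q$ is the average of $g\chi_J$ over the values on U, so it is bounded by 1. Expression (2) is obtained from it by applying, in each coordinate outside U, the operator

$$\tfrac12(\zeta+\tilde\xi)\,(\text{identity})+\tfrac12(\zeta-\tilde\xi)\,(\text{sign flip}).$$

This operator multiplies the maximum norm by at most $\max(\zeta,\tilde\xi)\le 1/(1-2z)$. Summing over J gives $|\psi|\le(2n)^k(1-2z)^{-n}\max_j|b_j|$. So |θψ| ≤ 1 for a suitable C. QED.

For k = 1 the only condition on the expansion of g is that g sum to zero. That case amounts to randomly orienting the edges of the cube of targets, as in the prediction strategy of Haussler, Littlestone and Warmuth (1994). It lets us distribute a surplus among the targets. Larger k will be used to create the surplus.

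Finally, the randomness of an algorithm can be removed at very little cost.

**Lemma 3** *Let π be uniform, and suppose that ε > 0 and $2\varepsilon^2(n-1)^m>\ln(2^{n+1}n^2)$. For every algorithm A′ there is a deterministic A with $\|A_f-A'_f\|\le\varepsilon$ for all f.*

Proof: Independently for each L, draw a hypothesis from A′ and fix it as the output of A. Before conditioning, U is nonempty with probability at least $(1-1/n)^m$. So after conditioning, $P(L\mid f)\le(n-1)^{-m}$.

The number $A_f[0,e]$ is a sum of independent terms, one in [0, P(L | f)] for each L, and its mean is $A'_f[0,e]$. By the inequality of Hoeffding (1963), it deviates by more than ε with probability at most $2\exp(-2\varepsilon^2(n-1)^m)$. Take a union bound over the $2^n$ targets and the at most n² error values below 1. QED.

## 4. Criteria with a free lunch

**Theorem 1** *Let T be a criterion.*

*i) Suppose T is an expected cost. Then for all n, m, π and z, if $T(A_f)<T(B_f)$ for one target, the reverse inequality holds for another.*

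*ii) Suppose T is not an expected cost. Fix a ≥ 1 and z < 1/2, let π be uniform, and let m = ⌈an⌉. For all sufficiently large n there are deterministic algorithms with $T(A_f)<T(B_f)$ for every f. Moreover $A_f\preceq B_f$ outside a set of targets whose size depends only on T.*

Proof: Part (i) is Wolpert's argument. By (1), the sum over f of $\int c\,dA_f$ does not depend on A. We prove (ii) in five steps.

*Step 1: a smooth reversal.* Take a reversal from lemma 1. Apply the same two operations to all four distributions. First replace e by (1−b)e + bV, with V independent and uniform on [0,1]. Then mix in δ₀ with weight b. For small b > 0 we still have a reversal. Each distribution is now an atom of mass b at 0 plus a part with bounded density.

Put σ = α′ − α = β − β′. Choose 0 < η < b/4 so small that

$$T(\alpha'+4\eta\Delta)<T(\alpha),\qquad T(\beta'+4\eta\Delta)<T(\beta). \tag{3}$$

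Let $\sigma_k$ be the image of σ under e ↦ ⌊ke⌋/k. Since σ has bounded density, we can fix k ≥ 2 with $\|\sigma-\sigma_k\|\le\eta/8$. All these choices depend only on T.

*Step 2: the targets which make the exchange.* Choose k disjoint blocks in X, each of the even size 2⌊√n⌋. Let X′ be the rest of X. Let D be a group of ±1-valued functions on X′ under multiplication. In this proof D contains only the constant +1; theorem 2 will use a larger D.

Let K be the group of targets which are constant on each block and whose restriction to X′ lies in D. For f in K, let g(f) be the product of the k block values. Outside K, put g(f) = 0.

Negating one block negates g. So ĝ(S) = 0 unless S meets every block in an odd number of points. Such an S contains a point of every block and omits a point of every block. Hence k ≤ |S| ≤ n−k, and lemma 2 applies to g.

From L, form an estimate f* in K. Take a majority vote in each block, and take a member of D with the fewest disagreements with L on X′. Break all ties uniformly at random. The distribution of the pair (U, f*f) is the same for every f in K.

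Put q = exp(−a). As n grows, u/n tends to q in probability, and the number of examples in each block tends to infinity in probability. In particular, for f in K we have f* = f with probability 1 − o(1).

*Step 3: a family of algorithms.* For s and t in [0,1], define the distributions

$$\alpha(s,t)=\alpha+s\sigma+(1+s+t)\eta\Delta,\qquad \beta(s,t)=\beta-t\sigma+(1+s+t)\eta\Delta .$$

The algorithm R(s,t) guesses at random if u ≤ k. Otherwise it draws e from α(s,t) if g(f*) = 1, and from β(s,t) if g(f*) = −1. It then outputs f*, with its values flipped on a uniformly chosen subset of U of size ⌊eu⌋.

For f in K we have g(f*) = g(f*f)g(f), so the error distribution depends on f only through g(f). Call it $\tilde\alpha(s,t)$ when g(f) = 1 and $\tilde\beta(s,t)$ when g(f) = −1. Both are affine in (s,t).

When f* = f and u > k, the error is ⌊eu⌋/u. This rounding preserves the atoms at 0 and 1, and changes the part with bounded density by O(1/u) in our norm. So for large n, $\tilde\alpha$ and $\tilde\beta$ are within η/4 of α(s,t) and β(s,t) throughout the square. Their constant partial derivatives are then within η/2 of the intended ones. This gives

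$$\partial_s\tilde\alpha\succeq\sigma+\tfrac\eta2\Delta,\qquad \partial_t\tilde\beta\succeq-\sigma+\tfrac\eta2\Delta,\qquad \partial_t\tilde\alpha\succeq0,\qquad \partial_s\tilde\beta\succeq0. \tag{4}$$

*Step 4: a point where a tiny exchange helps both sides.* Let M be any positive integer. Consider the points (s,t) of the square whose coordinates are multiples of 1/M and which satisfy

$$T(\tilde\alpha(s,t))\ge T(\alpha),\qquad T(\tilde\beta(s,t))\ge T(\beta). \tag{5}$$

The origin is such a point. By (3), none has s = 1 or t = 1. Choose one with s + t maximal, and let R = R(s,t).

Increasing s by 1/M preserves the second inequality in (5), by (4). So it must violate the first. Likewise, increasing t by 1/M violates the second. Using (4) again, we conclude that for every f in K and every distribution γ,

$$\gamma\preceq R_f+\frac{g(f)\sigma+\frac\eta2\Delta}{M}\quad\Longrightarrow\quad T(\gamma)<T(R_f). \tag{6}$$

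*Step 5: making the exchange and sharing the surplus.* Put

$$\tau=\min\{P(u=1),P(u=k)\}\,\frac{(1-2z)^n}{Cn^k},$$

with C ≥ 1 large enough for the two uses of lemma 2 that follow. For fixed j ≥ 1, the assumption m ≥ n gives

$$P(u=j)\ge (n-j)!\,(n-j)^{m-n+j}/n^m=\exp(-O(n)).$$

Hence τ ≥ exp(−O(n)). Take M = ⌈1/τ⌉ in step 4.

The algorithm R guesses at random when u = 1 and when u = k. By changing it on these two events, lemma 2 lets us add $\theta g(f)\sigma_k+r(f)\Delta$ to every $R_f$. Here θ is any number with |θ| ≤ τ, and r is any function with sum zero and |r| ≤ τ.

Let $\rho=|K|/2^n\le1/2$, and set

$$r(f)=\frac{\eta}{8M}\big(1_K(f)-\rho\big),\qquad \varepsilon=\frac{\eta\rho}{32M}.$$

Since 2|r| ≤ τ/4, there are algorithms with

$$B'_f=R_f+r(f)\Delta,\qquad A'_f=R_f+g(f)\sigma_k/M+2r(f)\Delta. \tag{7}$$

Since ε ≥ exp(−O(n)), lemma 3 supplies deterministic A and B within ε of these.

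Outside K we have $A'_f-B'_f=-4\varepsilon\Delta$. So $A_f\preceq B_f-2\varepsilon\Delta$, and $T(A_f)<T(B_f)$.

Inside K we have ε ≤ η/(64M) ≤ r(f) ≤ η/(8M). So $B_f\succeq R_f$, while

$$A_f\preceq R_f+\frac{g(f)\sigma+(\frac18+\frac14+\frac1{64})\eta\Delta}{M}.$$

By (6), $T(A_f)<T(R_f)\le T(B_f)$. Finally, $|K|=2^k$. QED.

So the no-free-lunch property has no tolerance. Any criterion that is not exactly an expected cost loses it, however small the departure and wherever it occurs. Outside the $2^k$ targets of K, the algorithm A is even better than B under all criteria at once.

The advantage constructed so far is very small, and one might hope that theorem 4(i) survives for substantial wins. It does not. By enlarging K we can collect enough surplus to pay for the learning of any subexponential family of targets.

**Theorem 2** *Let T be a criterion which is not an expected cost. Fix a ≥ 4, and let z = 0, π be uniform and m = ⌈an⌉. Let $F=F_n$ be any family of $2^{o(n)}$ targets. For all large n there are deterministic algorithms with $T(A_f)<T(B_f)$ for every f, such that, uniformly over f in F, the expected error of A tends to 0 and that of B tends to 1.*

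Proof: Now q = exp(−a) < 0.0184. Call L *typical* if 0.95qn ≤ u ≤ 1.05qn. This has probability 1 − o(1), and it implies u < 0.02n. A Hamming ball of radius 0.02n contains at most $2^{0.15n}$ functions.

Take D to be a group of size $2^{\lfloor n/2\rfloor}$ whose distinct members differ in more than 0.02n places. The usual greedy construction gives one, since |X′| = n − o(n): keep adjoining a generator outside the balls of that radius around the current group. On typical training sets the member of D is determined by the data. So the proof of theorem 1 goes through, now with $\rho\ge2^{-n/2}$.

Since $|F|\,|K|\,2^{0.15n}<2^n$, there is a function w such that every member of wF is at distance more than 0.02n from K. Multiplying all labels and hypotheses by w is a symmetry of the problem. We may therefore assume that F itself is that far from K.

We need a better bound on τ. Fix j ≥ 1, and give each of n−j specified inputs an independent Poisson count with mean a − 1/2. Each count is zero with probability q′ = exp(1/2)q < 1.65q. Given that no count is zero, each has mean (a − 1/2)/(1−q′) < a. Their total is then at most m with probability tending to 1.

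Given their total, the Poisson counts are distributed as the counts of that many uniform draws. The chance of covering all n−j inputs increases with the number of draws. Hence, for large n,

$$P(u=j)\ge(1-j/n)^m\cdot\tfrac12(1-q')^{n}\ge\exp(-1.8qn).$$

It follows that $\tau\ge\exp(-1.8qn)/(Cn^k)$ and $\varepsilon\ge2^{-0.6n}$.

Call a typical L *marked* if it agrees with some member of F, and choose such a member $f_L$. The algorithms in (7) behave identically on marked sets. Change them so that A′ outputs $f_L$ there and B′ outputs $-f_L$. No target in K can produce a marked set, so nothing changes on K.

Let v(f) be the probability that L is marked and $f_L$ has error above 1/2. We always have $\delta_e-\delta_{1-e}\preceq\Delta$, and $\delta_e-\delta_{1-e}\preceq0$ when e ≤ 1/2. So the measure which the change adds to $A'_f-B'_f$ is ≼ v(f)Δ.

The event defining v(f) requires a member of F which differs from f in more than 0.475qn places and yet agrees with L. Therefore

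$$\max_f v(f)\le|F|\,(1-0.475q)^m\le|F|\exp(-1.9qn)=o(\tau).$$

Also, v(f) = 0 unless f is within 0.02n of F. So the average $\bar v$ of v over all targets is at most $|F|\,2^{-0.85n}=o(\varepsilon)$.

We can therefore replace 2r by $2r-v+\bar v$ in the construction of A′. This function has sum zero and is bounded by τ. Then apply lemma 3 to both algorithms with accuracy ε/2.

On K, the resulting distributions are within ε of those in (7), so the earlier conclusion stands. Outside K,

$$A_f-B_f\preceq(-4\varepsilon+\bar v+\varepsilon)\Delta\preceq-2\varepsilon\Delta.$$

Thus $T(A_f)<T(B_f)$ for every f.

Finally, let f be in F. Every typical L is then marked. For fixed b > 0, the probability that some member of F at distance above bn from f agrees with L is at most |F|exp(−bm) = o(1). So $f_L$ has error at most b/(0.95q) with probability 1 − o(1), uniformly in f, and $-f_L$ has the complementary error. The use of lemma 3 changes expected errors by at most ε. Let b tend to 0. QED.

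For example, X can be a hypercube, as in Schaffer's experiments, and F the set of all decision trees with o(n/log n) leaves. Then A has a strong and successful bias towards simple trees, and as judged by T there is no target on which it pays for that bias relative to B.

Theorem 1 uses at least as many examples as there are inputs. (Schaffer used 50 examples on 32 inputs. A constant fraction of X remains unseen in this regime.) The next result shows that the ratio 1 is the right one.

**Theorem 3** *For every a in (0,1) there are a noise level z < 1/2 and a criterion T, not an expected cost, such that for uniform π, all large n and all m ≤ an, there is no free lunch for T.*

Proof: For 0 < γ ≤ 1/2, write μ for the mean of α and put

$$T(\alpha)=\mu+\tfrac12\max(\gamma-\mu,0)\int e^2\,d\alpha. \tag{8}$$

As a function of the two moments, this is strictly increasing in the first and nondecreasing in the second. So it is a criterion. It equals the mean when μ ≥ γ.

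If T were an expected cost, comparing $\delta_e$ with (1−e)δ₀ + eδ₁, after mixing each equally with δ₁, would force c to be affine. But T distinguishes distributions of mean γ/2 which have different second moments. So T is not an expected cost.

Next we show that there is ε in (0,1), depending only on a, such that for large n every polynomial p in the values of f of degree at most an + 1 satisfies

$$\max_f|p(f)|\le2^{-\varepsilon n}\sum_f|p(f)|. \tag{9}$$

We use a standard polynomial from approximate inclusion-exclusion (cf. Kahn, Linial and Samorodnitsky, 1996). Let H₂ be the binary entropy. Choose 0 < b < (1−a)/3 so small that $H_2(b)<\frac{1-a}2\log_2(1+\sqrt{2b})$. Put ℓ = ⌊bn⌋ and d = ⌊(1−a)n/2⌋. With $\mathrm{Ch}_d$ the Chebyshev polynomial of degree d, let

$$Q(s)=\frac{\mathrm{Ch}_d(1+(\ell-s)/n)}{\mathrm{Ch}_d(1+\ell/n)}\prod_{i=1}^{\ell}\Big(1-\frac si\Big).$$

Then Q(0) = 1, and Q vanishes at 1, …, ℓ. At the remaining integers up to n,

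$$|Q|\le2\binom n\ell\big(1+\sqrt{2\ell/n}\big)^{-d}\le2^{-\varepsilon n}$$

for a suitable ε. For any f₀, the function p(f)Q(dist(f, f₀)) has degree below n, so it is orthogonal to $\chi_X$. Isolating the term f = f₀ in this orthogonality relation proves (9).

Now let $G_A$ be the set of targets on which A has mean error below γ. If it is nonempty, take f uniform on it, and write $f_U$ for the restriction of f to U. The set U is independent of f and contains each input with probability at least 1−a. Shearer's entropy inequality (Chung et al., 1986) therefore gives

$$H(f_U\mid L_X)\ge(1-a)\log_2|G_A|.$$

Given $L_X$, the labels carry at most m(1 − H₂(z)) bits of information about f, and hence so does h. Given h and $L_X$, we can specify $f_U$ by the number and positions of the errors. By concavity of H₂, this takes at most log₂(n+1) + nH₂(γ) bits on average. So

$$(1-a)\log_2|G_A|\le n\big(1-H_2(z)+H_2(\gamma)\big)+\log_2(n+1).$$

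Choose z near 1/2 and γ near 0, so that 1 − H₂(z) + H₂(γ) < (1−a)ε/2. Then for large n, $|G_A\cup G_B|<2^{\varepsilon n-1}$ for all A and B.

Suppose A and B form a free lunch. Let p(f) be the mean of $A_f$ minus the mean of $B_f$. The likelihood has degree at most m in f and the error has degree 1, so p has degree at most m + 1. It is negative outside $G_A\cup G_B$, and by (1) it sums to zero. Hence p is nonzero, and $G_A\cup G_B$ carries at least half of $\sum_f|p(f)|$. This contradicts (9). QED.[3]

## 5. Variations

Theorem 3 uses a criterion which departs from the mean only for very accurate algorithms. A familiar criterion can have a free lunch with far fewer examples. Consider

$$T_\lambda=\text{mean}+\lambda\times\text{variance},\qquad 0<\lambda\le1/2.$$

This is the minimum, over b in [0,1], of the expectation of $c_b(E)=E+\lambda(E-b)^2$. Each $c_b$ is strictly increasing on [0,1], so $T_\lambda$ is a criterion. For $T_\lambda$ the losing algorithm can be random guessing itself, and the winner can incorporate any learning algorithm we like.

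**Theorem 4** *Fix 0 < λ ≤ 1/2. Let z = 0, let π be uniform, and let n be sufficiently large in terms of λ. Let G be any algorithm using m₁ examples, and suppose m = m₁ + ⌈250 ln n⌉ ≤ n/8. There is a randomized algorithm A using m examples such that:*

*i) for every target, $T_\lambda$ is strictly lower for A than for random guessing;*

*ii) whenever the hypothesis that G produces from the first m₁ examples differs from f on at most 15% of X, A outputs it with conditional probability at least $1-n^{-5}$.*

Proof: Fix two inputs x₁ and x₂. Let A⁰ guess at random, except for its guess at x₂ when x₂ is in U. If x₁ has been seen, give that guess mean s f(x₁). If x₁ is in U, give it conditional mean t h(x₁). Put

$$p_1=\mathbb E\,\frac{1\{x_1\notin U,\ x_2\in U\}}{2u},\qquad p_2=\mathbb E\,\frac{1\{x_1,x_2\in U\}}{2u^2},\qquad v_0=\mathbb E\,\frac1{4u}.$$

Write χ = f(x₁)f(x₂). Since $E-\frac12=-\frac1{2u}\sum_{x\in U}h(x)f(x)$, we have

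$$\mathbb E\,(E-\tfrac12)=-sp_1\chi,\qquad \mathbb E\,(E-\tfrac12)^2=v_0+tp_2\chi.$$

Because 1 ≤ m ≤ n/8, both p₁ and p₂ are at least 1/(4n²). So we can choose s and t in [0,1] with sp₁ = λtp₂ = λ/(4n²). The terms linear in χ then cancel, and for every f,

$$T_\lambda(A^0_f)=\tfrac12+\lambda v_0-\frac{\lambda^3}{16n^4}.$$

Random guessing has the value 1/2 + λv₀.

Let A output the hypothesis of G if it errs on at most a quarter of the last ⌈250 ln n⌉ examples, and run A⁰ otherwise. Hoeffding's inequality gives (ii). It also shows that a hypothesis which is wrong on more than 35% of X is accepted with probability at most $n^{-5}$.

Any other hypothesis has off-training-set error at most 0.35/(7/8) = 0.4. The error of A⁰ is below 0.4 with probability exp(−Ω(n)), since all but one of its guesses are independent fair coins. So if the two algorithms use the same data and coins, the error of A exceeds that of A⁰ with probability at most $2n^{-5}$.

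Let b be the mean of $A^0_f$. The function $c_b$ is increasing, with values in [0, 3/2]. Therefore

$$T_\lambda(A_f)\le\int c_b\,dA_f\le\int c_b\,dA^0_f+3n^{-5}=T_\lambda(A^0_f)+3n^{-5}.$$

For large n this proves (i). QED.

These results are consistent with (1). If one first averages the error distributions uniformly over targets and then applies T, all algorithms still tie. What depends on expected cost is the passage from that average to the statement that every algorithm must lose somewhere. The margins guaranteed on most targets are small, and nothing here recommends pruning or cross-validation in their usual forms.

Two questions remain. Theorem 3 does not locate the least ratio m/n for a fixed noise level. It also excludes only strict improvement on every target. If ties are allowed, theorem 4(i) of (Wolpert, 1992b) might characterize expected cost at much smaller sample sizes.

## Notes

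1. Off-training-set error is undefined when U is empty. That event depends on neither the target nor the algorithm. Wolpert's error function includes noise in the test labels and equals z + (1−2z)E. For fixed z this is an increasing affine change of scale, so criteria for his error correspond exactly to criteria for E.

2. No-free-lunch theorems are often said to hold for any performance measure (e.g., Wolpert, 2020). There a performance measure is a function of the outcome of one run, whose expectation is then taken. It plays the role of c, rather than that of T.

3. A number of examples linear in n is needed at every noise level, including z = 0. Take γ = 1/8 in (8) and m ≤ n/20. A target in $G_A$ has P(E ≤ 1/4) ≥ 1/2. By (1) and Hoeffding's inequality, $G_A\cup G_B$ therefore contains at most a fraction 4exp(−(n−m)/8) of all targets. But a nonconstant polynomial of degree at most d in independent fair signs exceeds its mean with probability at least exp(−2d)/4 (O'Donnell, 2014, theorem 9.24). Applied to p with d = m + 1, this rules out a free lunch for large n.

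## References

Chung, F., Graham, R., Frankl, P., and Shearer, J. (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, **43**, 23-37.

Green, J. (1987). "Making book against oneself," the independence axiom, and nonlinear utility theory. *Quarterly Journal of Economics*, **102**, 785-796.

Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, **115**, 248-292.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13-30.

Kahn, J., Linial, N., and Samorodnitsky, A. (1996). Inclusion-exclusion: exact and approximate. *Combinatorica*, **16**, 465-477.

Lattimore, T., and Hutter, M. (2011). No free lunch versus Occam's razor in supervised learning. arXiv:1111.3846.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

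Schaffer, C. (1993). Overfitting avoidance as bias. *Machine Learning*, **10**, 153-178.

Schaffer, C. (1994). A conservation law for generalization performance. *Proceedings of the Eleventh International Conference on Machine Learning*, 259-265.

Simpson, E. (1951). The interpretation of interaction in contingency tables. *Journal of the Royal Statistical Society B*, **13**, 238-241.

Sterkenburg, T., and Grünwald, P. (2021). The no-free-lunch theorems of supervised learning. *Synthese*, **199**, 9979-10015.

von Neumann, J., and Morgenstern, O. (1947). *Theory of Games and Economic Behavior*, second edition. Princeton University Press.

Wolpert, D. (1992a). On the connection between in-sample testing and generalization error. *Complex Systems*, **6**, 47-94.

Wolpert, D. (1992b). On overfitting avoidance as bias. Santa Fe Institute report SFI TR 92-03-5001.

Wolpert, D. (1996a). The lack of a priori distinctions between learning algorithms. *Neural Computation*, **8**, 1341-1390.

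Wolpert, D. (1996b). The existence of a priori distinctions between learning algorithms. *Neural Computation*, **8**, 1391-1420.

Wolpert, D. (2020). What is important about the No Free Lunch theorems? arXiv:2007.10928.

Wolpert, D., and Macready, W. (2005). Coevolutionary free lunches. *IEEE Transactions on Evolutionary Computation*, **9**, 721-735.
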